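# Smoothed Fisher Information as a Computational Limit in Spherically Symmetric Location Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample guarantees for locating a known distribution $f$ on $\mathbb R^d$ are often stated in terms of $\mathcal I_r$, the Fisher information of $f$ after Gaussian smoothing of radius $r$. We show that for spherically symmetric $f$ this smoothing reflects a computational barrier. Let $N_f(\rho)=\sup_{r\ge\rho}1/(r^2\mathcal I_r)$, and let $\rho$ be inverse polynomial in $d$.

1. For every spherically symmetric $f$ with bounded covariance, statistical query algorithms with polynomially many queries need effective sample size $N_f(\rho)$ to reach error $\rho\sqrt d$, up to a factor $d^{o(1)}$. An efficient estimator matches this.
2. Assuming quantum hardness of worst-case lattice problems, the same formula holds for all polynomial-size estimators with error at most $1$ and failure probability $e^{-d}$, on every member of a class of radially rippled Gaussians.
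3. For an explicit smooth density, $d\,\mathrm{polylog}\,d$ samples suffice to attain the Cramér–Rao bound. Under the same assumption, no polynomial-size estimator beats the sample mean by a constant factor until $n$ is within $d^{o(1)}$ of the threshold predicted by $\mathcal I_r$. The two errors can differ by any polynomial factor.

## 1 Introduction

In location estimation we observe $X_i=\lambda+Y_i$ for $i=1,\dots,n$. The $Y_i$ are drawn independently from a known distribution $f$ on $\mathbb R^d$, and we want to recover $\lambda$. If the Fisher information matrix of $f$ is $\mathcal I\cdot I_d$, classical theory promises error $\sqrt{d/(n\mathcal I)}$ as $n\to\infty$. It does not say how large $n$ must be.

Gupta, Lee, Price and Valiant (2022) and Gupta, Lee and Price (2023) gave finite-sample guarantees by adding $\mathcal N(0,r^2I_d)$ noise to both the samples and the model. Their bounds involve the Fisher information $\mathcal I_r$ of the smoothed model, which can be far smaller than $\mathcal I$. This leaves a basic question: for a given $f$, is the information removed by smoothing really unusable?

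**Why smooth?** Their motivating example is a one-dimensional Gaussian with a fine sawtooth added. A shift by one tooth barely changes this density, so the teeth are useless until $\lambda$ is known to within one tooth. The argument depends on periodicity.

A high-dimensional version of the example has concentric teeth:
$$f^{(\gamma)}(x)\propto e^{-\|x\|^2/2}\Big(1+\tfrac12\cos(\pi\gamma\|x\|^2)\Big).\tag{1}$$
No translation realigns these teeth, and the statistical obstruction disappears. We show that a computational obstruction takes its place, at the sample size that $\mathcal I_r$ predicts.

**Our results.** For spherically symmetric $f$, define
$$N_f(\rho)=\sup_{r\ge\rho}\frac1{r^2\mathcal I_r}.$$
The condition $n\ge N_f(\rho)$ says that at every radius $r\ge\rho$, the smoothed Cramér–Rao error per coordinate, $1/\sqrt{n\mathcal I_r}$, is at most $r$.

We first work in the statistical query (SQ) model of Feldman et al. (2017). Given $q:\mathbb R^d\to[0,1]$, the oracle $\mathrm{VSTAT}(n)$ returns $p=\mathbb E\,q(\lambda+Y)$ to within $\max\{1/n,\sqrt{p(1-p)/n}\}$, the accuracy of $n$ samples. Throughout, $A\ge2$ and $\alpha,\eta\in(0,1)$ are arbitrary constants and $d$ is large.

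**Theorem 1.1 (Estimator).** *Let $f$ be spherically symmetric with $\mathbb E\|Y\|^2\le Ad$. Let $d^{-A}\le\rho\le1$ and $\|\lambda\|\le d$. Algorithm 1 makes $O(d\log^2d)$ queries to $\mathrm{VSTAT}(n)$ with $n=O(N_f(\rho)\log^7d)$, and returns $\hat\lambda$ with $\|\hat\lambda-\lambda\|\le\rho\sqrt d$. A polynomial-size circuit can run it on $O(N_f(\rho)\log^9d)$ samples, with failure probability at most $1/d$.*

**Theorem 1.2 (SQ optimality on every instance).** *Let $f,\rho$ be as above and $1\le n\le d^{-\alpha}N_f(\rho)$. For every algorithm making at most $d^A$ queries to $\mathrm{VSTAT}(n)$, there are a $\lambda$ with $\|\lambda\|\le d$ and a valid oracle for which $\|\hat\lambda-\lambda\|>\rho\sqrt d$ with probability $1-o(1)$.*

Neither theorem assumes smoothness, unimodality or even a density. The algorithm in Theorem 1.2 may depend on $f$ arbitrarily.

To go beyond statistical queries we use a standard cryptographic assumption.

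**Lattice hypothesis.** *For no polynomial approximation factor can polynomial-size quantum circuits solve the worst-case shortest vector problem GapSVP.*

An *efficient estimator* is a family of randomized circuits of size $\mathrm{poly}(d)$, which may depend on $f$. Its guarantee must hold for all $\lambda$ and all large $d$. A *rippled Gaussian* is a density proportional to $e^{-\|x\|^2/2}h(\|x\|^2/2)$, where
$$h(t)=1+\sum_{1\le j\le d^A}a_j\cos(2\pi jt+\theta_j),\qquad a_j\ge0,\quad\sum_ja_j\le\tfrac12 .$$
Such a density can carry information at many scales.

**Theorem 1.3 (Optimality among efficient estimators).** *Let $f$ be any sequence of rippled Gaussians and $d^{-A}\le\rho\le d^{-1/2}$. An efficient estimator attains error $\rho\sqrt d$ with failure probability $e^{-d}$ from $N_f(\rho)\,\mathrm{polylog}\,d$ samples. Under the lattice hypothesis, none does so from $d^{-\alpha}N_f(\rho)$ samples.*

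For a single ripple we obtain sharp constants, and the hardness holds at constant success probability.

**Theorem 1.4 (A statistical–computational gap).** *Let $f=f^{(\gamma)}$ for an integer $1\le\gamma\le d^A$, and let $d\log^5d\le n\le d^{4A}$.*

- *(a) $\mathcal I=\Theta(\gamma^2)$, while $\mathcal I_r=O(1)$ for $r\ge C\sqrt{\log d}/(\gamma\sqrt d)$.*
- *(b) Some estimator has error at most $(1+o(1))\sqrt{d/(n\mathcal I)}$ with probability $1-o(1)$. If $n\ge\gamma^2d\log^3d$, it can be taken to be efficient.*
- *(c) Under the lattice hypothesis, if $n\le\gamma^2d^{1-\alpha}$, no efficient estimator has error at most $(1-\eta)\sqrt{d/n}$ with probability $\eta$.*

The sample mean has error $(1+o(1))\sqrt{d/n}$. In the range of (c) it is therefore optimal among efficient estimators, although it loses a factor $\Omega(\gamma)$ statistically. By (a), the threshold $\gamma^2d$ equals $N_f(1/(\gamma\sqrt d))$ up to a logarithm.

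### 1.1 Notation

We write $L=\log d$ and $\hat x=x/\|x\|$ for a nonzero point $x$; the symbols $\hat\lambda,\hat\xi,\hat p$ denote estimates. The standard Gaussian density is $\varphi$, and $Z\sim\mathcal N(0,I_d)$ is independent of everything else. The density of $Y+rZ$ is $f_r$, its score is $s_r=\nabla\log f_r$, and its Fisher information matrix is $\mathcal I_rI_d$. A *radial field* has the form $v(x)=\chi(\|x\|)\hat x$.

Implied constants may depend on $A,\alpha,\eta$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $d^{-\omega(1)}$. Circuits represent real numbers with polynomially many bits, and we suppress rounding. Four elementary facts are collected in Appendix C.

## 2 Related work

In one dimension, Gupta, Lee, Price and Valiant (2023) construct minimax-optimal location estimators. Compton and Valiant (2025) and Wang and Gao (2026) study when the two-point Hellinger bound can be attained. The lower bounds in this line of work are information-theoretic. We know of no earlier computational lower bound for locating a known distribution from uncorrupted samples.

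For linear regression with $n$ proportional to $d$, fixed-point equations involving smoothed Fisher information arise for optimal M-estimators (Bean et al., 2013) and for message passing (Barbier et al., 2019; Celentano, Montanari and Wu, 2020). The quantity $N_f$ is a nonasymptotic analogue for location. Diakonikolas et al. (2025) prove an SQ lower bound for noiseless regression with oblivious contamination.

Theorem 1.2 uses the principle that a fixed query cannot see high-degree dependence on a random direction (Diakonikolas, Kane and Stewart, 2017; Diakonikolas et al., 2023). Joshi et al. (2025) develop this principle with spherical harmonics for single-index models. Our additional step is to bound all the remaining low-degree dependence by $\mathcal I_r$.

Our reductions start from the continuous learning with errors problem of Bruna, Regev, Song and Tang (2021). It has been used for Gaussian mixtures (Gupte, Vafa and Vaikuntanathan, 2022), periodic neurons (Song, Zadik and Bruna, 2021) and score estimation (Song, 2024). Rejection sampling and padding of instances are standard in that literature. In our setting the shape of the distribution is public and only its center is hidden.

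## 3 Iterated smoothed estimation

Suppose the current estimate $\lambda_1$ has error $\epsilon=\lambda-\lambda_1$. The recentered samples are distributed as $Y+\epsilon$. We want a field $v$ of small variance with $\mathbb E\,v(Y+\epsilon)\approx\epsilon$.

**Lemma 3.1.** *Let $f$ be as in Theorem 1.1 and $d^{-A}\le r\le d^2$. There is a radial field $v_r$, bounded and Lipschitz with constants $d^{O(1)}$, such that for all $\|\epsilon\|\le r\sqrt d/L^3$,*
$$\mathbb E\,v_r(Y+\epsilon)=(1+o(1))\epsilon,\qquad \mathbb E\|v_r(Y+\epsilon)\|^2\lesssim d/\mathcal I_{2r}.$$

The field is either a weighted mean or a truncated smoothed score. Appendix A contains the construction and the proof of Theorem 1.1.

> **Algorithm 1: Iterated smoothed estimation**
>
> **Input:** $f$, the accuracy $\rho$, and query access to $X=\lambda+Y$.
>
> 1. Set $\lambda_1=0$ and $\Delta=d$.
> 2. While $\Delta>\rho\sqrt d$: set $r=L^3\Delta/\sqrt d$, estimate $\mathbb E\,v_r(X-\lambda_1)$ to within $\Delta/4$, add the result to $\lambda_1$, and halve $\Delta$.
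> 3. Return $\hat\lambda=\lambda_1$.

**Comparison to prior work.** The one-step estimator of Gupta, Lee and Price (2023) applies without symmetry and has a sharp leading constant. Its analysis needs $\|\epsilon\|\lesssim r$, and for identity covariance it permits radius $r$ once $n\gtrsim d/r^4$. Under spherical symmetry, a shift by $\epsilon$ typically changes the norm of a sample by only about $\|\epsilon\|/\sqrt d$. This lets the radius follow the error per coordinate.

## 4 Statistical query lower bound

The main ingredient is that the answer to any query is nearly a polynomial of bounded degree in $\lambda$. It is proved in Appendix B.

**Lemma 4.1.** *For every constant $B$ there is a constant $D$ with the following property. Let $\sigma>0$ and $R\ge d^{\alpha/4}\sigma\sqrt d$, and let $\Theta$ be uniform on the unit sphere. For every $q:\mathbb R^d\to[0,1]$, the function $\lambda\mapsto\mathbb E\,q(\lambda+R\Theta)$ is within $d^{-B}$ of a polynomial of degree at most $D$ in $L^2(\mathcal N(0,\sigma^2I_d))$.*

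A polynomial of degree $D$ retains a constant fraction of its variance after smoothing at radius $\sigma/\sqrt D$. This is how $\mathcal I_r$ enters.

*Proof of Theorem 1.2.* Choose $r\ge\rho$ with
$$nr^2\mathcal I_r\le2d^{-\alpha}.\tag{2}$$
Since $n\ge1$, Fact C.1 gives $r\le1$ and $n\le d^{2A}$. Take $D\ge16$ from Lemma 4.1 with $B=3A+1$. Put $\sigma=r\sqrt D$ and draw $\lambda\sim\mathcal N(0,\sigma^2I_d)$. Fix a query $q$ and write
$$F(\lambda)=\mathbb E_Yq(\lambda+Y),\qquad\mu=\mathbb EF,\qquad\tau=\max\{1/n,\sqrt{\mu(1-\mu)/n}\}.$$

**Small radii.** Apply the divergence bound of Fact C.1 to the field $x/(\|x\|^2+r^2d)$. Together with Jensen's inequality, it gives
$$\mathbb E\frac1{\|Y\|^2+2r^2d}\le\mathbb E\frac1{\|Y+rZ\|^2+r^2d}\le\frac{d\,\mathcal I_r}{(d-2)^2}.$$
By Markov's inequality and (2),
$$p_0:=\mathbb P\big(\|Y\|<d^{\alpha/4}\sigma\sqrt d\big)\lesssim d^{\alpha/2}r^2\mathcal I_r\lesssim d^{-\alpha/2}\tau.$$
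Write $F=F_0+F_1$, where $F_0\in[0,p_0]$ is the contribution of this event. Averaging Lemma 4.1 over $R=\|Y\|$ shows that the part of $F_1$ of Hermite degree above $D$ has $L^2$ norm at most $d^{-B}$.

**Low degrees.** Let $\Pi$ project onto Hermite degrees $1,\dots,D$, and let $\vartheta=\sqrt{1-1/D}$. The Gaussian noise operator multiplies degree $j$ by $\vartheta^j$. It sends $F$ to
$$G(\lambda)=\mathbb E\,q(\vartheta\lambda+Y+rZ).$$
Since $\vartheta^{-D}\le2$, we have $\|\Pi F\|_2^2\le4\operatorname{Var}G$. Moreover,
$$\nabla G(\lambda)=-\vartheta\,\mathbb E\big[(q(\vartheta\lambda+Y+rZ)-\mu)\,s_r(Y+rZ)\big].$$
Apply Cauchy–Schwarz in each unit direction and average over $\lambda$. This gives $\mathbb E\|\nabla G\|^2\le\mathcal I_r\,\mu(1-\mu)$. The Gaussian Poincaré inequality now yields
$$\|\Pi F_1\|_2\le2\sigma\sqrt{\mathcal I_r\mu(1-\mu)}+p_0\lesssim d^{-\alpha/2}\tau.$$

**An uninformative oracle.** By hypercontractivity, every fixed $L^p$ norm of $\Pi F_1$ is also $O(d^{-\alpha/2}\tau)$. Use Markov's inequality for this part, Chebyshev's inequality for the high-degree part, and the bound $p_0$ for $F_0$. We obtain $|F(\lambda)-\mu|\le\tau/4$ except with probability $o(d^{-A})$.

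On this event, $\mu$ is a valid answer. This is clear if $\tau=1/n$. Otherwise $\tau\le\mu(1-\mu)$, so $F(1-F)\ge\frac34\mu(1-\mu)$.

Let the oracle answer $\mu$ whenever that is valid. Fix the algorithm's coins and consider the run in which every query receives its value $\mu$. The queries and output of this run do not depend on $\lambda$. By a union bound, it is the actual run with probability $1-o(1)$. Also with probability $1-o(1)$, we have $\|\lambda\|\le d$, and $\lambda$ is at distance at least $\sigma\sqrt d/2>\rho\sqrt d$ from the fixed output. Averaging over the coins and $\lambda$ finishes the proof. ∎

## 5 Hardness from lattice problems

A *continuous learning with errors* (CLWE) sample in dimension $k$, with frequency $\Gamma$ and noise level $\beta$, is a pair
$$y\sim\mathcal N(0,I_k),\qquad z=\Gamma\langle y,w\rangle+e\bmod1,\qquad e\sim\mathcal N(0,\beta^2).$$
The secret $w$ is a uniformly random unit vector shared by all samples. In a *null* sample, $z$ is uniform and independent of $y$.

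**Theorem 5.1 (Bruna et al., 2021, rescaled).** *Suppose $\sqrt k\le\Gamma\le\mathrm{poly}(k)$ and $1/\mathrm{poly}(k)\le\beta\le1/3$. Under the lattice hypothesis, no polynomial-size circuit family distinguishes polynomially many CLWE samples from null samples with constant advantage for all large $k$.*

Their reduction uses the distinguisher as a black box, so it applies to circuits as stated here.

The link to location is the identity $\frac12\|x-\xi\|^2=\frac12\|x\|^2-\langle x,\xi\rangle+\frac12\|\xi\|^2$. To place a ripple around an unknown center $\xi$, we need $\langle x,\xi\rangle$ only modulo the period of the ripple.

Both reductions take $d=\lceil k^{8/\alpha}\rceil$ and a uniformly random orthogonal matrix $O$. Let $P$ project onto $O(\mathbb R^k\times\{0\})$. The *subspace test* accepts a vector $x\ne0$ if $\|Px\|^2\ge(\eta/2)\|x\|^2$. It has two properties.

- If $x$ is independent of $O$, it accepts with probability $e^{-\Omega(d)}$, because $k=o(d)$.
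- If $\xi\neq0$ is in the range of $P$ and $\|x-\xi\|\le(1-\eta/2)\|\xi\|$, it accepts.

### 5.1 Many ripples

*Proof of the lower bound in Theorem 1.3.* Suppose an efficient estimator succeeds with $n\le d^{-\alpha}N_f(\rho)$ samples. Choose $r\in[\rho,1]$ satisfying (2), and put $\nu=k^2r\sqrt d$. The hidden center will be $\xi=\nu O(w,0)$. Split $h=1+h_{\rm lo}+h_{\rm hi}$, where $h_{\rm hi}$ contains the frequencies with $j\nu\ge k$.

**Changing frequency.** Start with CLWE at frequency $\sqrt k$. We can produce a sample at any polynomially bounded frequency $\Gamma\ge k$, with the same secret. Take $m=\lceil\Gamma^2/k\rceil$ samples and form $(\sum y_i/\sqrt m,\ \sum z_i)$. This has frequency $t\Gamma$ with $1\le t^2\le1+1/k$.

Accept this pair $(y,z)$ with probability $e^{-(t^2-1)\|y\|^2/2}$, and output $(ty,z)$. The acceptance probability is $t^{-k}\ge e^{-1/2}$. The output has frequency $\Gamma$ and noise level $\beta\sqrt m$. Null samples remain null.

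**Simulation.** To produce one observation, select each high frequency $j$ with probability $a_j$. If $j$ is selected, obtain $(y,z)$ at frequency $j\nu$. Draw $b\in\mathbb R^{d-k}$ by rejection sampling from the density proportional to
$$\varphi(b)\Big[1+\cos\big(\pi j(\|y\|^2+\|b\|^2+\nu^2)-2\pi z+\theta_j\big)\Big],$$
and output $O(y,b)$. If no frequency is selected, output a draw from the density proportional to $\varphi(x)\big[1-\sum_{\rm hi}a_j+h_{\rm lo}(\|x\|^2/2)\big]$.

Take $\beta$ to be a small enough inverse polynomial. By Fact C.4, on CLWE input the $n$ observations are within total variation $o(1)$ of independent draws from $\tilde p\propto\varphi\tilde h$, where
$$\tilde h(x)=1+h_{\rm lo}(\|x\|^2/2)+h_{\rm hi}(\|x-\xi\|^2/2).$$
On null input the last term averages out, and the observations are independent of $O$ up to negligible error.

**Cost of the misplaced low frequencies.** Let $h_\xi(x)=h(\|x-\xi\|^2/2)$ and $S=\int_0^1(h_{\rm lo}')^2$. Under $\varphi$, conditionally on $\langle x,\xi\rangle$, the phase $\|x\|^2/2\bmod 1$ is uniform up to negligible error. Hence $\mathbb E_{\tilde p}\langle x,\xi\rangle$ and $\mathbb E_\varphi(\tilde h-h_\xi)$ are negligible. Using $\log u\le u-1$ and $h_\xi\ge\frac12$,
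$$\mathrm{KL}\big(\tilde p\,\|\,f(\cdot-\xi)\big)\le\nu^2/2+2\,\mathbb E_\varphi(\tilde h-h_\xi)^2+\mathrm{negl}.\tag{3}$$
We claim this is $O(\nu^2\mathcal I_r)$. For $\nu>1$ the claim is immediate, since $\mathcal I_r\gtrsim1$. For $\nu\le1$, use
$$\int_0^1\big(h_{\rm lo}(t+u)-h_{\rm lo}(t)\big)^2dt\le Su^2$$
with $u=\nu^2/2-\langle x,\xi\rangle$. Then (3) is $O(\nu^2(1+S))$, and it remains to show $S\lesssim\mathcal I_r$.

Let $Y'=Y+rZ$ and $U=(\|Y'\|^2-\|Y\|^2)/2$. For each low frequency, $\mathbb E|jU|\lesssim jr\sqrt d\le1/k$. Conditioning on $Z$ and $\langle Y,Z\rangle$ and applying Fact C.4,
$$\mathbb E\,h_{\rm lo}''(\|Y'\|^2/2)=-\sum_{\rm lo}2\pi^2j^2a_j^2\,\mathbb E\cos(2\pi jU)+\mathrm{negl}\le-S/2+\mathrm{negl}.$$
The field $v(x)=x\,h_{\rm lo}'(\|x\|^2/2)/\|x\|^2$ has divergence $h_{\rm lo}''+(d-2)h_{\rm lo}'/\|x\|^2$. Since $f\le2\varphi$, Fact C.4 and concentration of $\|Y'\|$ give $\mathbb E\|v(Y')\|^2\lesssim S/d+\mathrm{negl}$. Likewise, the second term of the divergence has expectation $O(\sqrt S)+\mathrm{negl}$. Fact C.1 now gives $S\lesssim\sqrt{S\mathcal I_r}+\sqrt S+\mathrm{negl}$, which proves the claim.

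**Distinguishing.** By (2), the relative entropy for $n$ samples is $O(n\nu^2\mathcal I_r)=O(k^4d^{1-\alpha})=o(d)$. By data processing, an event of probability at most $e^{-d}$ under the true model has probability at most $(o(d)+\log2)/d=o(1)$ under $\tilde p^{\otimes n}$.

So on CLWE input, with probability $1-o(1)$, the estimator returns a point within $\rho\sqrt d\le\nu/k^2$ of $\xi$, and the subspace test accepts it. On null input the test accepts with negligible probability. This contradicts Theorem 5.1. ∎

### 5.2 One ripple, with the sharp constant

The previous proof paid for leaving the Gaussian envelope uncentered. For one ripple we avoid this cost by making the secret equal to the error of the sample mean.

*Proof of Theorem 1.4(c).* Write $H(t)=1+\frac12\cos2\pi t$, and suppose the estimator exists. Draw $\lambda\sim\mathcal N(0,d^2I_d)$, and set $\xi=\lambda-\bar X$ and $V_i=X_i-\bar X$.

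**A Gaussian reference law.** Let $Q$ be the law that $(\xi,V)$ would have under standard Gaussian noise. Under $Q$, the vector $\xi\sim\mathcal N(0,I_d/n)$ is independent of $V$, and
$$V_i\mid V_1,\dots,V_{i-1}\ \sim\ \mathcal N\Big(-\frac{\sum_{j<i}V_j}{n-i+1},\ \frac{n-i}{n-i+1}I_d\Big).\tag{4}$$
For $i<n$ this variance is at least $\frac12$. The true law of $(\xi,V)$ has density
$$W=(1+\mathrm{negl})\prod_{i=1}^nH\big(\gamma\|V_i-\xi\|^2/2\big)$$
with respect to $Q$. Bound the last factor by $3/2$ and integrate the others in turn using Fact C.4. This gives $\mathbb E_Q[W\mid\xi]\le2$. In particular $\|\xi\|=(1+o(1))\sqrt{d/n}$ with true probability $1-o(1)$.

Replacing $\bar X=\lambda-\xi$ by an independent $U\sim\mathcal N(0,d^2I_d)$ therefore costs $o(1)$ in total variation. Put
$$\hat\xi=\hat\lambda(U+V_1,\dots,U+V_n)-U,\qquad\mathcal E=\big\{\|\hat\xi-\xi\|\le(1-\eta)\sqrt{d/n}\big\}.$$
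By averaging, there is a number $\nu=(1+o(1))\sqrt{d/n}$ with
$$\mathbb E_Q\big[W1_{\mathcal E}\,\big|\,\|\xi\|=\nu\big]\ge\eta/2.\tag{5}$$

**The distinguisher.** Take $n$ samples $(y_i,z_i)$ with $\Gamma=\gamma\nu\ge d^{\alpha/2}/2\ge\sqrt k$ and $\beta=1/(nd)$. For each $c\in\{0,1/n,\dots,(n-1)/n\}$ do the following.

1. Draw $b_1,\dots,b_{n-1}\in\mathbb R^{d-k}$ in order. Each $b_i$ is drawn from the $(d-k)$-dimensional version of (4), reweighted by
$$H\Big(\tfrac\gamma2\big(\|y_i-\bar y\|^2+\|b_i\|^2\big)-z_i+c\Big).\tag{6}$$
2. Set $b_n=-\sum_{i<n}b_i$ and $V_i=O(y_i-\bar y,\,b_i)$.
3. Compute $\hat\xi$ and apply the subspace test to it.

Accept if any test accepts. Step 1 is done by rejection sampling, and its normalizing constants are $1+\mathrm{negl}$ by Fact C.4.

On null input, (6) averages to $1$ over $z_i$. Thus $V$ is independent of $O$ up to negligible error, and the acceptance probability is negligible.

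On CLWE input, let $\xi=\nu O(w,0)$ and $c^*=\gamma\nu\langle\bar y,w\rangle+\gamma\nu^2/2$. Then
$$\tfrac\gamma2\|V_i-\xi\|^2\equiv\tfrac\gamma2\|V_i\|^2-z_i+e_i+c^*\pmod1.$$
Except with negligible probability, every $|e_i|\le1/n$. Some grid point $c$ is within $1/n$ of $c^*$ modulo $1$, and it does not depend on the $b_i$. Since $\log H$ is bounded and Lipschitz, for this $c$ the product of the weights (6) is at least a constant times $W$.

Without the reweighting, $(\xi,V)$ would have law $Q$ conditioned on $\|\xi\|=\nu$. So by (5), the event $\mathcal E$ has probability $\Omega(1)$. On $\mathcal E$ the test accepts, which contradicts Theorem 5.1. ∎

## 6 Conclusion and Future Work

For spherically symmetric noise with bounded covariance, and inverse-polynomial accuracy, the function $r\mapsto\mathcal I_r$ determines the SQ complexity of location estimation up to $d^{o(1)}$. For rippled Gaussians, lattice problems give the same barrier for all efficient estimators with exponentially small failure probability. The barrier can lie far above the statistical limit.

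We have not proved lattice hardness for arbitrary radial profiles, or Theorem 1.3 at constant failure probability. Some regularity may be needed for the former, since lattice basis reduction circumvents SQ bounds in nearly noiseless problems (Song, Zadik and Bruna, 2021). Identifying the computational limit without spherical symmetry also remains open.

## A Complete analysis of the estimators

### A.1 Local estimation

We use the following bound. If $x=y+tZ$ and $Z_1=\langle Z,\hat y\rangle$, then splitting $Z$ along and orthogonally to $y$ gives
$$|\langle Z,\hat x\rangle|\le|Z_1|+t\|Z\|^2/\|x\|.\tag{7}$$
For $y=0$, take $\hat y$ to be any unit vector.

*Proof of Lemma 3.1.* By Fact C.1, $\mathcal I_r/\mathcal I_{2r}\le d^{O(1)}$. By pigeonhole there are $r\le r_1<r_2\le2r$ with
$$r_0^2:=r_2^2-r_1^2\gtrsim r^2/L,\qquad\mathcal I_{r_1}\le2\mathcal I_{r_2}.$$
Write $J=\mathcal I_{r_2}\ge\mathcal I_{2r}$ and $\kappa=d\,\mathbb E(\|Y\|^2+r^2d)^{-1}$. Let $c_0$ be a small absolute constant. Below, $u$ denotes any vector with $\|u\|\le r\sqrt d/L^3$.

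**Case 1: $\kappa\ge c_0J$.** Take
$$v_r(x)=\frac d\kappa\cdot\frac x{\|x\|^2+r^2d}.$$
Shifting $x$ by $u$ changes the denominator by a factor $1+o(1)$, uniformly in $x$. Hence $\mathbb E\operatorname{div}v_r(Y+u)=(1+o(1))d$ and $\mathbb E\|v_r(Y+u)\|^2\lesssim d/\kappa\lesssim d/J$. Fact C.3 finishes this case.

**Case 2: $\kappa<c_0J$.** Write $-s_{r_2}(x)=g(\|x\|)\hat x$, $Y'=Y+r_2Z$ and $T=\|Y'\|$. Then
$$g(T)=\mathbb E\big[\langle Z,Y'\rangle/T\,\big|\,Y'\big]/r_2,\qquad\mathbb E\,g(T)^2=dJ.$$
Define
$$\chi(t)=g(t)\,1\{t\ge rd,\ |g(t)|\le L/r\},\qquad m=\mathbb E\chi(T)^2,\qquad v(x)=\chi(\|x\|)\hat x,$$
and take $v_r(x)=(d/m)\,\mathbb E\,v(x+r_2Z)$.

*Truncation keeps half the information.* Except with negligible probability, $\|Z\|^2\le2d$ and $T^2\ge(\|Y\|^2+r^2d)/4$. Jensen's inequality, (7) and Markov's inequality give
$$\mathbb E[g(T)^2;\,T<rd]\lesssim r^{-2}\,\mathbb P(\|Y\|^2+r^2d\le4r^2d^2)+d\kappa+\mathrm{negl}\lesssim d\kappa+\mathrm{negl}.$$
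By (7), the variable $r|g(T)|1\{T\ge rd\}$ has $L^p$ norm $O(\sqrt p)$ for $p\le d$. So the cutoff at $L/r$ removes a negligible amount. Thus $dJ/2\le m\le dJ$.

*The second moment is stable under shifts.* We claim
$$\mathbb E\|v(Y+u+r_2Z)\|^2\le3m.\tag{8}$$
The left side equals $\mathbb E\,\Phi(\|Y+u\|)$, where $\Phi(R)=\mathbb E\chi(\|Re_1+r_2Z\|)^2$. The event $\|Y\|\le rd/2$ contributes negligibly, because $\chi$ vanishes below $rd$. Otherwise, except with negligible probability,
$$\big|\|Y+u\|-\|Y\|\big|\le|\langle\hat Y,u\rangle|+\|u\|^2/\|Y\|\lesssim r/L^2.$$
Two Gaussians of covariance $r_2^2I_d$ whose means are this close have likelihood ratio at most $2$ outside a negligible event. Hence $\Phi(\|Y+u\|)\le2\Phi(\|Y\|)+\mathrm{negl}$, which proves (8). By Jensen's inequality, $\mathbb E\|v_r(Y+u)\|^2\le3d^2/m\lesssim d/J$.

*The mean is nearly linear.* Let
$$\psi(x)=\operatorname{div}\mathbb E\,v(x+r_0Z)=\mathbb E\langle v(x+r_0Z),Z\rangle/r_0.$$
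Since $v$ vanishes inside the ball of radius $rd$, (7) and Cauchy–Schwarz give $\psi(x)^2\lesssim\mathbb E\|v(x+r_0Z)\|^2/r_0^2$. By (8), $\mathbb E\psi(Y+r_1Z+u)^2\lesssim m/r_0^2$.

Integration by parts gives $\mathbb E\psi(Y+r_1Z)=\mathbb E\chi(T)g(T)=m$. Fact C.2, applied to $f_{r_1}$, then yields
$$|\mathbb E\psi(Y+r_1Z+u)-m|\lesssim\|u\|\sqrt{Jm}/r_0\lesssim mL^{-5/2}.$$
So $\mathbb E\operatorname{div}v_r(Y+u)=(1+o(1))d$, and Fact C.3 applies.

In both cases, the bounds on $v_r$ and its Lipschitz constant follow from its definition and $J\ge d^{-O(1)}$. ∎

### A.2 Global estimation

*Proof of Theorem 1.1.* By Lemma 3.1, each of the $O(L)$ rounds preserves the invariant $\|\lambda-\lambda_1\|\le\Delta$. To estimate the mean of $v_r$ we split its range dyadically, following Feldman (2017).

Let $g$ be the positive or negative part of one coordinate of $v_r(X-\lambda_1)$. For each power of two $b\in[d^{-C},d^C]$, query $(g/b)1\{b/2<g\le b\}$. Call the true mean $p$ and the answer $\hat p$, and replace $\hat p$ by $0$ if $\hat p\le2/n$.

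A retained answer has $p\ge1/n$, and a discarded one has $p\le4/n$. In both cases the error is at most $2\sqrt{p/n}$. Also $b^2p\le2\,\mathbb E[g^2;\,b/2<g\le b]$. Summing $b\hat p$ over the levels therefore estimates the mean vector to within
$$O\Big(\sqrt{Ld/(n\mathcal I_{2r})}\Big)+d^{1-C}.$$
Since $1/(r^2\mathcal I_{2r})\le4N_f(\rho)$, this is at most $\Delta/4$ when $C$ is large and $n$ is a large multiple of $L^7N_f(\rho)$.

The queries within a round are nonadaptive. By Bernstein's inequality, $O(nL)$ fresh samples answer all of them except with probability $d^{-2}$. Each $v_r$ is described by a Lipschitz function of one variable. Setting it to zero beyond a large polynomial radius changes its mean by an arbitrarily small inverse polynomial. So a table of polynomial size represents it accurately enough. ∎

*Proof of the upper bound in Theorem 1.3.* Hopkins (2020) gives a polynomial-time mean estimator for distributions of covariance $\Sigma$. From $m\ge C\log(1/\delta)$ samples, with probability $1-\delta$, its error is
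$$O\Big(\sqrt{\operatorname{Tr}\Sigma/m}+\sqrt{\|\Sigma\|\log(1/\delta)/m}\Big).$$
Take $\delta=e^{-2d}$. Since $f\le2\varphi$, (7) gives $\mathcal I_{1/\sqrt d}=O(1)$, so $N_f(\rho)\gtrsim d$.

Use this estimator first on the raw samples to reach $\Delta=1$, and then in each round of Algorithm 1. For $x=Y+\epsilon$ with $\|\epsilon\|\le1$ and any fixed unit vector $a$, we have $\langle\hat x,a\rangle^2\lesssim L^2/d$ except with negligible probability. As $v_r$ is radial, its covariance has operator norm $O(L^2/\mathcal I_{2r})$. Thus $O(L^8N_f(\rho))$ samples per round suffice. ∎

### A.3 The single ripple

*Proof of Theorem 1.4(a).* With $H$ as in Section 5.2, the score of $f$ is
$$s(x)=-x\big(1-\gamma(\log H)'(\gamma\|x\|^2/2)\big).$$
By Fact C.4 and concentration of $\|Y\|$, we get $\mathcal I\asymp1+\gamma^2\int_0^1H'^2/H\asymp\gamma^2$.

For $r\le1$, the density $f_r$ is proportional to the $\mathcal N(0,(1+r^2)I_d)$ density times $1+\frac12\operatorname{Re}\Xi(x)$. Here
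$$\Xi(x)=\mathbb Ee^{i\pi\gamma\|G\|^2},\qquad G\sim\mathcal N\Big(\frac x{1+r^2},\frac{r^2}{1+r^2}I_d\Big).$$
Formula (10) below gives $\|\nabla\Xi\|\le2\pi\gamma\|x\||\Xi|$. It also gives $|\Xi|\le e^{-cd\min(1,\gamma^2r^2)}$ when $\|x\|^2\ge d/2$. Hence $\mathcal I_r\lesssim1+\gamma^2e^{-c'd\min(1,\gamma^2r^2)}$, which proves (a). ∎

*Proof of Theorem 1.4(b).* We use $O(L)$ batches of size $m=\lfloor n/L^2\rfloor$, and a final batch of size $(1-o(1))n$.

**Getting an initial estimate.** We need error at most $c/\gamma$ for a small constant $c$. If $n\ge\gamma^2dL^3$, the mean of one batch achieves this with probability $1-o(1)$.

In general that mean has error at most $1$ with probability $1-o(1)$. Take a $(c'/\gamma)$-net of the unit ball around it, of size $O(\gamma)^d$. Choose the net point $\lambda_1$ that maximizes the average of $\cos(\pi\gamma\|X-\lambda_1\|^2)$ over a fresh batch. For $\epsilon=\lambda-\lambda_1$, the product-to-sum identity and (10) show that this statistic has mean
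$$\tfrac14e^{-2\pi^2\gamma^2\|\epsilon\|^2}\cos(\pi\gamma\|\epsilon\|^2)+\mathrm{negl}.$$
By Hoeffding's inequality, all the averages are within $o(1)$ of their means with probability $1-o(1)$. For small $c'$, the maximizer then has $\|\epsilon\|\le c/\gamma$.

**Refinement.** Repeatedly add to $\lambda_1$ the average of $v(X-\lambda_1)$ over a fresh batch, where $v=-s/\mathcal I$. We have $\|s(x)\|\lesssim\gamma\|x\|$ and $|\operatorname{div}s(x)|\lesssim\gamma^2(d+\|x\|^2)$. Facts C.2 and C.3 give
$$\mathbb E\,v(Y+\epsilon)=(1+O(\gamma\|\epsilon\|))\epsilon,\qquad\mathbb E\|v(Y+\epsilon)\|^2=(1+O(\gamma\|\epsilon\|))\,d/\mathcal I.$$
The covariance of $v(Y+\epsilon)$ has operator norm $O(1/\mathcal I)$, and $\mathbb E\|v(Y+\epsilon)\|^4\lesssim d^2/\mathcal I^2$. So the squared norm of a centered average of $m\ge d$ copies has standard deviation $O(\sqrt d/(m\mathcal I))$. By Chebyshev's inequality, with probability $1-O(d^{-1/2})$ the new error is at most
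$$O(\gamma\|\epsilon\|^2)+\big(1+O(\gamma\|\epsilon\|)+o(1)\big)\sqrt{d/(m\mathcal I)}.$$
After $O(L)$ steps, $\gamma\|\epsilon\|\lesssim L\sqrt{d/n}$. Since $n\ge dL^5$, one more step with the final batch gives error $(1+o(1))\sqrt{d/(n\mathcal I)}$. ∎

## B Queries are nearly polynomial

*Proof of Lemma 4.1.* Rescale so that $\sigma\sqrt d=1$. Put $K=d^{\alpha/16}$, so that $R\ge K^4$ and $K^5\le\sqrt d$. Write $\lambda=s\omega$ with $\|\omega\|=1$, and let $z=s^2-1$. The annulus $|z|\le K/\sqrt d$ has probability $1-\mathrm{negl}$. For each fixed integer $m$ we find a polynomial of degree at most $3m$ with error $O(K^{-m})$. This proves the lemma.

Let $t=\|s\omega+R\Theta\|$. The cosines of the angles that $\Theta$ and $s\omega+R\Theta$ make with $\omega$ are, respectively,
$$a=\frac{t^2-R^2-s^2}{2Rs},\qquad u=\frac{Ra+s}t.$$
The density of $t$ is $p(t,s)=c_d(1-a^2)^{(d-3)/2}\,t/(Rs)$ on $|a|<1$.

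Given $t$, the direction of $s\omega+R\Theta$ is uniform among unit vectors having inner product $u$ with $\omega$. Let $q_{t,\ell}$ be the degree-$\ell$ spherical harmonic component of $\omega\mapsto q(t\omega)$. By the Funk–Hecke formula, the degree-$\ell$ component of $\omega\mapsto\mathbb E\,q(s\omega+R\Theta)$ is
$$F_\ell(s)=\int P_\ell(u)\,q_{t,\ell}\;p(t,s)\,dt,\qquad P_\ell(u)=\mathbb E\big(u+i\sqrt{1-u^2}\,W\big)^\ell.\tag{9}$$
Here $W$ is one coordinate of a uniform point on $S^{d-2}$. The second formula is Laplace's integral for the normalized Gegenbauer polynomial.

**High angular degrees.** For every $\ell\ge m$, (9) gives $|P_\ell(u)|\le\mathbb E_W(u^2+W^2)^{m/2}$. On the annulus, $|u|\le2|a|+4/R$. Every fixed $L^p$ norm of $a$ and of $W$ is $O(d^{-1/2})$. By Minkowski's inequality, $\sum_{\ell\ge m}F_\ell(s)$ has norm $O(K^{-4m})$ in $L^2(S^{d-1})$.

**Dependence on the radius.** Fix $\ell<m$. Let $a_1$ be the value of $a$ at $s=1$ for the same $t$, so that
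$$a=\big(a_1-z/(2R)\big)/s.$$
Let $\mathcal T=\{t>0:|a_1|\le K/\sqrt d\}$. On the annulus, $t\notin\mathcal T$ forces $|a|\ge K/(4\sqrt d)$, which has negligible probability. So we may restrict the integral in (9) to $\mathcal T$.

Now let $z$ be complex with $|z|\le K^2/\sqrt d$, and set $s=\sqrt{1+z}$. For $t\in\mathcal T$,
$$|a-a_1|\lesssim|z|\Big(\frac K{\sqrt d}+\frac1R\Big)\lesssim\frac1{K^2\sqrt d},\qquad\text{so}\qquad d\,|a^2-a_1^2|\lesssim\frac1K.$$
Therefore $|p(t,s)|\lesssim p(t,1)$. Also $|u|\le1$, so $|P_\ell(u)|\le3^\ell$. The restricted version of $s^{-\ell}F_\ell(s)$ is thus holomorphic in $z$ on this disc. It takes values in the degree-$\ell$ harmonics and has norm $O(1)$.

Let $Q_\ell(z)$ be its Taylor polynomial of degree $m-1$. By Cauchy's estimates, the error of $Q_\ell$ on $|z|\le K/\sqrt d$ is $O(K^{-m})$. For all $z$, its norm is $O((1+\sqrt d|z|)^m)$.

**Assembling the polynomial.** A degree-$\ell$ spherical harmonic multiplied by $s^\ell$ is a polynomial in $\lambda$. So
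$$\sum_{\ell<m}s^\ell Q_\ell(s^2-1)(\omega)$$
is a polynomial in $\lambda$ of degree at most $3m$. Its $L^2$ error on the annulus is $O(K^{-m})$. Outside the annulus the error is negligible, by the growth bound on $Q_\ell$ and chi-square tail bounds. ∎

## C Useful Results

**Fact C.1.** *Let $f$ be as in Theorem 1.1 and $Y'=Y+rZ$. Then $s_r(Y')=-\mathbb E[Z\mid Y']/r$. The function $\mathcal I_r$ is nonincreasing, with $(A+r^2)^{-1}\le\mathcal I_r\le r^{-2}$. For any field $v$ for which integration by parts is valid,*
$$|\mathbb E\operatorname{div}v(Y')|\le\sqrt{d\,\mathcal I_r\;\mathbb E\|v(Y')\|^2}.$$

*Proof.* The score formula follows by differentiating the convolution. It gives $\mathcal I_r\le r^{-2}$ by Jensen's inequality. Monotonicity is data processing. The display is Cauchy–Schwarz applied to $\mathbb E\operatorname{div}v=-\mathbb E\langle v,s_r\rangle$. Taking $v(x)=x$ gives the lower bound on $\mathcal I_r$. ∎

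**Fact C.2.** *If $Y$ has a smooth positive density $p$ with Fisher information matrix $JI_d$, then for any function $\psi$ and vector $u$,*
$$|\mathbb E\psi(Y+u)-\mathbb E\psi(Y)|\le\tfrac12\|u\|\sqrt J\,\big(\|\psi(Y+u)\|_2+\|\psi(Y)\|_2\big).$$

*Proof.* Integrating $\nabla\sqrt p$ along the shift gives $\|\sqrt{p(\cdot-u)}-\sqrt p\|_2\le\|u\|\sqrt J/2$. Factor the difference of the two densities and apply Cauchy–Schwarz. ∎

**Fact C.3.** *Let $Y$ be spherically symmetric, and let $v$ be a smooth radial field for which differentiation under the expectation is valid. If $u$ is independent of $Y$ and uniform in the ball of radius $\|\epsilon\|$, then*
$$\mathbb E\,v(Y+\epsilon)=\frac{\mathbb E\operatorname{div}v(Y+u)}d\;\epsilon.$$

*Proof.* The map $\epsilon\mapsto\mathbb E\,v(Y+\epsilon)$ commutes with orthogonal transformations, so it is a radial field. Apply the divergence theorem to it on the ball. ∎

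**Fact C.4.** *For $G\sim\mathcal N(\mu,\sigma^2I_m)$ and real $t$,*
$$\mathbb Ee^{i\pi t\|G\|^2}=(1-2i\pi t\sigma^2)^{-m/2}\exp\Big(\frac{i\pi t\|\mu\|^2}{1-2i\pi t\sigma^2}\Big).\tag{10}$$
*If $m\ge d/2$, $\sigma^2\ge\frac12$ and $\gamma\ge1$, then $\gamma\|G\|^2/2\bmod1$ has density $1+O(e^{-cd})$, uniformly in $\mu$.*

*Proof.* Formula (10) is a Gaussian integral. It bounds the $j$th Fourier coefficient of the density by $(1+\pi^2j^2)^{-d/8}$. Sum over $j\ne0$. ∎
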